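\documentclass{amsart}
\usepackage{amssymb}

\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The fractional Euler--Lagrange condition]{Fractional calculus of variations: the Euler--Lagrange condition without smoothness, and where it fails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We extend Ferreira's fractional Euler--Lagrange equation to lower semicontinuous, extended-valued Lagrangians and to minimizers with unbounded Caputo derivative. The Weierstrass and transversality conditions hold with the same multiplier. We determine exactly which pseudo-Lipschitz moduli make this result valid. We also show that, for every order $\alpha<1$, the equation can fail for a smooth, coercive, autonomous Lagrangian that is convex in the velocity. Thus the Clarke--Vinter theorem does not extend to any such order.
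\end{abstract}

\maketitle

\section{Introduction}

Variational problems with fractional derivatives go back to Riewe \cite{Riewe}. In \cite{Ferreira}, Ferreira argued that a Caputo derivative of order $0<\alpha\leq1$ should be paired with a fractional integral of the same order, and he studied the problem
\begin{equation}\label{P0}
\frac1{\Gamma(\alpha)}\int_a^b(b-t)^{\alpha-1}L(t,y(t),{^c}D^\alpha_{a^+}y(t))\,dt\to\min,\quad y(a)=y_a,\ y(b)=y_b.
\end{equation}
He worked in the space $\mathcal F$ of functions that are continuous together with their Caputo derivative, and assumed $L(t,x,v)$, $L_x$ and $L_v$ to be continuous. His main theorem says that, along a solution,
\begin{equation}\label{EL0}
(b-t)^{1-\alpha}I^\alpha_{b^-}\big[(b-\cdot)^{\alpha-1}L_x\big](t)+L_v=\text{constant}.
\end{equation}

This theorem has been extended several times. Bourdin and Ferreira \cite{BF} treated Bolza functionals with mixed endpoint constraints. Yusubov, Yusubov and Mahmudov \cite{YYM1,YYM2} obtained Euler--Lagrange, Legendre and Weierstrass conditions by classical variations. Maximum principles for Caputo systems and singular Volterra systems are proved in \cite{BB,LY,Moon}. All these works differentiate the data with respect to the state. For $\alpha=1$ no differentiability is needed, thanks to the nonsmooth theory of Clarke \cite{Clarke}, Ioffe and Rockafellar \cite{IR}, Ioffe \cite{Ioffe} and others (see \cite{Vinter}). Bouach, Haddad and Mordukhovich \cite{BHM} added a memory term to that theory, but their inclusions are still of first order.

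To see what is at stake when $\alpha<1$, consider the problem
\[
\int_0^1(1-t)^{\alpha-1}\big(|{^c}D^\alpha_{0^+}y|-|y|\big)dt\to\min,\qquad {^c}D^\alpha_{0^+}y(t)\geq k(t)y(t),
\]
with given endpoints. The Lagrangian is not differentiable, and it equals $+\infty$ where the constraint is violated. In the classical theory it is enough that the modulus $k$ be integrable. What is the Euler--Lagrange condition for $\alpha<1$, and what must be asked of $k$?

We answer both questions. Theorem \ref{main} replaces \eqref{EL0} by an inclusion and adds the Weierstrass and transversality conditions. It assumes no differentiability, no convexity and no bound on the minimizer or its derivative, and it allows any closed endpoint constraint. What it asks of $k$ is that the Cauchy problem
\[
{^c}D^\alpha_{a^+}\phi=c\,k(t)\phi,\qquad \phi(a)=1,
\]
have a bounded positive solution for every $c>0$. Example \ref{ex1} shows that the theorem is false for \emph{every} other $k$. In particular, for $\alpha<1$ it holds for all moduli in $L_q$ if, and only if, $q>1/\alpha$.

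Some hypothesis of this kind is needed even for smooth Lagrangians and $\alpha=1$, as Ball and Mizel showed \cite{BM}. The classical theory has one important exception. By a theorem of Clarke and Vinter \cite{CV}, if $L$ is independent of $t$, locally Lipschitz, and convex and superlinear in $v$, then all minimizers are Lipschitz and so satisfy the Euler--Lagrange condition. Theorem \ref{auto} shows that this exception disappears for every $\alpha<1$, already for the scalar problem \eqref{P0} with a $C^\infty$ Lagrangian.

\begin{remark}
For $\alpha=1$, Theorem \ref{main} is essentially known. Our hypothesis (H) is modelled on the pseudo-Lipschitz condition of \cite{Clarke}, and the range of velocities in our Weierstrass condition follows \cite{Ioffe}. Decoupling the state from the velocity by a penalty, and applying a variational principle to the result, are also ideas from the first order theory \cite{Decoupling,IR,Vinter}. To our knowledge, the theorem for $\alpha<1$, the exact class of moduli and the autonomous counterexample are new.
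\end{remark}

Section \ref{sect2} collects the fractional calculus we need and introduces the class of moduli. Section \ref{sect3} proves the necessary conditions. Section \ref{sect4} contains the two counterexamples.

\section{Fractional calculus}\label{sect2}

Throughout, $0<\alpha\leq1$. We refer to \cite{Samko} for background. The Riemann--Liouville integrals are
\[
I^\alpha_{a^+}f(t)=\int_a^t\frac{(t-s)^{\alpha-1}}{\Gamma(\alpha)}f(s)\,ds,\qquad
I^\alpha_{b^-}f(t)=\int_t^b\frac{(s-t)^{\alpha-1}}{\Gamma(\alpha)}f(s)\,ds.
\]
We abbreviate
\[
I=I^\alpha_{a^+},\qquad d\mu=\frac{(b-t)^{\alpha-1}}{\Gamma(\alpha)}dt,\qquad
Tf(t)=(b-t)^{1-\alpha}I^\alpha_{b^-}\big[(b-\cdot)^{\alpha-1}f\big](t).
\]
Thus $If(a)=0$ and $If(b)=\int f\,d\mu$. For measurable $f,g\geq0$, Fubini's theorem gives
\begin{equation}\label{dual}
\int f\,Ig\,d\mu=\int g\,Tf\,d\mu .
\end{equation}
Since $I1$ and $T1=\frac{\Gamma(\alpha)}{\Gamma(2\alpha)}(b-t)^\alpha$ are bounded, both operators act on $L_1(\mu)$. By Scheff\'e's lemma the kernel of $T$ depends continuously on $t$ in the $L_1$ norm. Hence, if $f$ is bounded, $Tf$ is continuous on $[a,b]$ with $Tf(b)=0$. For a set $A$ of Lebesgue measure $|A|$ we have
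\begin{equation}\label{small}
I1_A\leq |A|^\alpha/\Gamma(\alpha+1).
\end{equation}

Our space of arcs is
\[
\mathcal A=\{y=x+Iu:\ x\in\mathbb R^n,\ u\in L_1(\mu;\mathbb R^n)\}.
\]
Such a $y$ is defined at $a$, at $b$ and almost everywhere in between. It may be unbounded. Its Caputo derivative ${^c}D^\alpha_{a^+}y=\frac d{dt}I^{1-\alpha}_{a^+}(y-y(a))$ equals $u$, and we always denote it by this letter. The space $\mathcal F$ consists of the arcs for which $u$ is continuous.

\begin{definition}
A \emph{modulus} is a measurable function $k:[a,b]\to[1,\infty)$. It belongs to $\mathcal K_\alpha$ if, for every $c>0$, the equation $\phi=1+cI(k\phi)$ has a bounded positive solution on $[a,b]$.
\end{definition}

Taking $t=b$ shows that $\mathcal K_\alpha\subset L_1(\mu)$.

\begin{proposition}\label{major}
A modulus $k$ belongs to $\mathcal K_\alpha$ if, and only if, for every $c>0$ and every $g\in L_1(\mu)$ with $g\geq1$, the equation
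\begin{equation}\label{K}
K=g+ck\,TK
\end{equation}
has a nonnegative solution $K\in L_1(\mu)$. In that case, if $\vartheta\geq0$ and $0\leq f\in L_1(\mu)$ satisfy $f\leq\vartheta g+ck\,Tf$, then $f\leq\vartheta K$.
\end{proposition}

\begin{proof}
Let $k\in\mathcal K_\alpha$ and $\phi=1+2cI(k\phi)$. By \eqref{dual}, the positive operator $f\mapsto ck\,Tf$ has norm at most $1/2$ for the equivalent norm $\int|f|\phi\,d\mu$. So $K=\sum_{j\geq0}(ckT)^jg$ solves \eqref{K}, and the last assertion follows by iteration.

Conversely, put $\phi_0=1$, $\phi_{j+1}=cI(k\phi_j)$ and $\phi=\sum_j\phi_j\in[1,\infty]$. Then $\phi=1+cI(k\phi)$. If $K\geq0$ is an integrable solution of \eqref{K}, then
\[
\int g\phi\,d\mu=\int\sum_j(ckT)^jg\,d\mu\leq\int K\,d\mu<\infty.
\]
As $g$ is arbitrary, $\phi$ is essentially bounded. By Fatou's lemma it is lower semicontinuous, so it is bounded.
\end{proof}

\begin{proposition}\label{Lq}
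The class $\mathcal K_1$ consists of the integrable moduli. For $\alpha<1$, the class $\mathcal K_\alpha$ contains all moduli in $L_q[a,b]$ if $q>1/\alpha$, but not all moduli in $L_{1/\alpha}[a,b]$.
\end{proposition}

\begin{proof}
If $\alpha=1$ and $k\in L_1$, or if $k\in L_q$ with $q>1/\alpha$, then
\[
\sup_t\int_a^t(t-s)^{\alpha-1}e^{-\gamma(t-s)}k(s)\,ds\to0\quad\text{as }\gamma\to\infty.
\]
This follows from absolute continuity of the integral in the first case, and from H\"older's inequality in the second. Hence, for large $\gamma$, the positive operator $\phi\mapsto cI(k\phi)$ is a contraction for the norm $\sup e^{-\gamma t}|\phi(t)|$, and $k\in\mathcal K_\alpha$. On the other hand, $1+(b-t)^{-\alpha}/\log\frac{e(b-a)}{b-t}$ lies in $L_{1/\alpha}$ for $\alpha<1$, but not in $L_1(\mu)$.
\end{proof}

\section{Problem formulation and main results}\label{sect3}

Consider the problem
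\begin{equation}\label{P}
\mathcal L(y)=\ell(y(a),y(b))+\int_a^bL(t,y(t),u(t))\,d\mu\to\min,\qquad y\in\mathcal A.
\end{equation}
Here $\ell$ and $L$ take values in $\mathbb R\cup\{+\infty\}$, the functions $\ell$ and $L(t,\cdot,\cdot)$ are lower semicontinuous, and $L$ is Lebesgue$\times$Borel measurable. We put $\mathcal L(y)=+\infty$ if $\ell(y(a),y(b))=+\infty$ or the positive part of the integrand is not integrable. Constraints are expressed through infinite values, so \eqref{P} includes \eqref{P0}.

Fix $\bar y\in\mathcal A$ with derivative $\bar u$ and $\mathcal L(\bar y)$ finite. Write
\[
\bar\ell=\ell(\bar y(a),\bar y(b)),\quad \bar L(t)=L(t,\bar y(t),\bar u(t)),\quad F(t,x)=\{(v,r):r\geq L(t,x,v)\}.
\]
Our hypothesis, for a given modulus $k$, is the following.
\begin{itemize}
\item[(H)] There are $\varepsilon>0$, $M\geq1$ and a modulus $k_0\in L_1(\mu)$ with this property for a.e.\ $t$. If $x,x'$ lie within distance $\varepsilon$ of $\bar y(t)$, and $(v,r)\in F(t,x)$ satisfies $|v-\bar u(t)|\leq\varepsilon k(t)$ and $|r-\bar L(t)|\leq\varepsilon k_0(t)$, then some $(v',r')\in F(t,x')$ satisfies
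\[
|v'-v|\leq Mk(t)|x'-x|,\qquad |r'-r|\leq Mk_0(t)|x'-x|.
\]
\end{itemize}
For instance, if $L(t,\cdot,v)$ is $k_0(t)$-Lipschitz, then (H) holds with $k=1$ and $v'=v$.

We call $\bar y$ a \emph{local minimizer} if, after decreasing $\varepsilon$ if necessary, $\mathcal L(y)\geq\mathcal L(\bar y)$ whenever $(u-\bar u)/k$ is bounded, $|y-\bar y|\leq\varepsilon$ and $\int|u-\bar u|\,d\mu\leq\varepsilon$.

Let $\mathbb B$ denote the closed unit ball. A point $(v,r)\in F(t,\bar y(t))$ is \emph{regular} if it has a neighbourhood $O$ such that
\[
F(t,x)\cap O\subset F(t,x')+C|x-x'|\mathbb B
\]
for some $C$ and all $x,x'$ near $\bar y(t)$. No uniformity in $t$ or $(v,r)$ is required.

A vector $\nu$ is a proximal normal to a closed set $S$ at $s\in S$ if $\nu\cdot(s'-s)\leq C|s'-s|^2$ for some $C$ and all $s'\in S$. The limiting normal cone $N_S(s)$ consists of the limits of proximal normals at points tending to $s$. We put
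\[
\mathcal N(t)=N_{\epi L(t,\cdot,\cdot)}(\bar y(t),\bar u(t),\bar L(t)).
\]
We use the following standard facts (see \cite[Chapters 6, 8, 10, 14]{RW} and \cite{Ekeland}).
\begin{itemize}
\item The map $N_S$ has closed graph. If $s$ locally minimizes $f+g$ on $S$, where $f$ is $C^1$ and $g$ is $c$-Lipschitz, then $-\nabla f(s)\in N_S(s)+c\mathbb B$.
\item A Lebesgue$\times$Borel set has measurable projection on $[a,b]$. If its sections are closed and nonempty, it has a sequence of measurable selections that is dense in each section.
\item (Ekeland's principle.) If $J\geq0$ is continuous on a complete metric space and $J(\chi_0)\leq\inf J+\tau r$, with $\tau,r>0$, then some $\chi$ with $d(\chi,\chi_0)\leq r$ minimizes $J+\tau d(\cdot,\chi)$.
\end{itemize}

Two short lemmas will let us pass to limits.

\begin{lemma}\label{slope}
Under {\rm(H)}, for a.e.\ $t$, every $(\zeta,p,-\lambda)\in\mathcal N(t)$ satisfies $|\zeta|\leq M(k(t)|p|+k_0(t)|\lambda|)$.
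\end{lemma}

\begin{proof}
It suffices to consider a proximal normal at a nearby point $(x,v,r)$. Apply (H) with $x'=x+s\zeta$. This gives $s|\zeta|^2-sM(k|p|+k_0|\lambda|)|\zeta|\leq O(s^2)$. Divide by $s$ and let $s\downarrow0$.
\end{proof}

\begin{lemma}\label{closure}
Let $\xi_j$ be measurable with $|\xi_j|\leq K$, where $1\leq K\in L_1(\mu)$. There are a subsequence and a function $\xi$ with $|\xi|\leq K$ such that $\int\xi_j\,d\mu\to\int\xi\,d\mu$ and $T\xi_j\to T\xi$ a.e. Moreover, for a.e.\ $t$, $\xi(t)$ lies in the convex hull of the cluster points of $(\xi_j(t))$.
\end{lemma}

\begin{proof}
Choose the subsequence so that $\xi_j/K\to\xi/K$ weakly$^*$ in $L_\infty$. Then the integrals converge, and $T\xi_j(t)\to T\xi(t)$ wherever $TK(t)<\infty$. Fatou's lemma, applied on arbitrary measurable sets, gives $\zeta\cdot\xi\leq\limsup\zeta\cdot\xi_j$ a.e., for all $\zeta\in\mathbb Q^n$. The right side is the support function of the compact set of cluster points.
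\end{proof}

\begin{theorem}\label{main}
Let $k\in\mathcal K_\alpha$, and let $\bar y$ be a local minimizer of \eqref{P} satisfying {\rm(H)}. Then there are $\lambda\geq0$ and $\kappa\in\mathbb R^n$ with $\lambda+|\kappa|=1$, and $\xi,p\in L_1(\mu;\mathbb R^n)$, such that, for a.e.\ $t$,
\begin{gather}
(b-t)^{1-\alpha}I^\alpha_{b^-}\big[(b-\cdot)^{\alpha-1}\xi\big](t)+p(t)=\kappa,\label{adj}\\
\xi(t)\in\co\{\zeta:(\zeta,p(t),-\lambda)\in\mathcal N(t)\},\label{E}\\
\lambda(r-\bar L(t))\geq p(t)\cdot(v-\bar u(t))\quad\text{for all regular }(v,r)\in F(t,\bar y(t)).\label{W}
\end{gather}
Moreover,
\begin{equation}\label{Tr}
\Big(\kappa-\int\xi\,d\mu,\,-\kappa,\,-\lambda\Big)\in N_{\epi\ell}(\bar y(a),\bar y(b),\bar\ell).
\end{equation}
\end{theorem}

\begin{proof}
Null sets of times are discarded without comment. For $z\in\mathbb R^n$ let
\[
\Phi(t,z)=\{e=(e',e'')\in\mathbb R^n\times\mathbb R:\ (\bar u+ke',\bar L+k_0e'')\in F(t,\bar y+z)\},
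\]
with all functions evaluated at $t$. The graph $G(t)$ of $\Phi(t,\cdot)$ is closed and contains the origin, and $G$ itself has a measurable graph.

Enumerate $\mathbb Q^{n+1}\times\mathbb Q_{>0}\times\mathbb N$ as $(c_i,\rho_i,M_i)$, $i\geq1$. Let $E_i$ be the set of $t$ such that $k(t)\leq M_i$, $\dist(c_i,\Phi(t,0))<\rho_i$ and
\begin{equation}\label{Ei}
\Phi(t,z)\cap(c_i+6\rho_i\mathbb B)\subset\Phi(t,z')+M_i|z-z'|\mathbb B\quad\text{for }|z|,|z'|\leq1/M_i.
\end{equation}
The function
\[
\dist(e,\Phi(t,z))=\sup_{j\in\mathbb N}\ \inf_{(\tilde z,\tilde e)\in G(t)}\big(|e-\tilde e|+j|z-\tilde z|\big)
\]
is Lebesgue$\times$Borel measurable. So the set where \eqref{Ei} fails is the projection of a measurable set, and $E_i$ is measurable. If $e\in\Phi(t,0)$ corresponds to a regular point, then $t\in E_i$ and $|e-c_i|<\rho_i$ for some $i$.

We first fix $m$ and prove the theorem with \eqref{W} replaced by
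\begin{equation}\label{Wm}
\lambda k_0e''\geq k\,p\cdot e'\quad\text{if }1\leq i\leq m,\ t\in E_i,\ e\in\Phi(t,0),\ |e-c_i|<\rho_i.
\end{equation}

\smallskip\noindent
\emph{Step 1: a decoupled problem.} Put
\[
C=\max\{2M,M_1,\dots,M_m\},\qquad\eta=\min\{\varepsilon,1/C\},\qquad\theta=1/(10C).
\]
Since $k\in\mathcal K_\alpha$, there are a bounded $\phi\geq1$ and, by Proposition \ref{major}, a nonnegative $K\in L_1(\mu)$ with
\[
\phi=1+12C\,I(k\phi),\qquad \theta K=k+k_0+k\,TK.
\]
In particular $K\geq k\geq1$. Set $E_0=[a,b]$, $c_0=0$ and $\rho_0(t)=\delta\phi(t)$. Here $\delta>0$ is so small that $6\rho_0\leq\eta$ and $\rho_0\leq\rho_i$ for $1\leq i\leq m$. By (H) and \eqref{Ei}, for $0\leq i\leq m$ and $t\in E_i$,
\begin{equation}\label{lip}
\Phi(t,z)\cap(c_i+6\rho_i\mathbb B)\subset\Phi(t,z')+C|z-z'|\mathbb B\quad\text{for }|z|,|z'|\leq\eta .
\end{equation}

Let $U(t)\subset\mathbb R^{2n+2}$ be the set of $\omega=(i,z,e)$ such that
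\[
i\in\{0,\dots,m\},\quad t\in E_i,\quad|z|\leq\eta,\quad e\in\Phi(t,z),\quad|e-c_i|\leq6\rho_i.
\]
These sets are compact, uniformly bounded and contain $0$. Consider the pairs $\chi=(x,\omega)$, where $x\in\mathbb R^n$ and $\omega$ is a measurable selection of $U$. They form a complete metric space under
\[
d(\chi,\tilde\chi)=|x-\tilde x|+\int K|\omega-\tilde\omega|\,d\mu.
\]

With $\chi$ we associate the displacement $h=x+I(ke')$. The times with $i(t)=0$ contribute at most $6\delta I(k\phi)\leq\rho_0/(2C)$ to $|h|$. The other times form a set of $\mu$-measure at most $d(\chi,0)$, on which $k|e|$ is bounded independently of $\chi$. By \eqref{small} there is therefore $d_0\in(0,\varepsilon]$ such that
\begin{equation}\label{tube}
C|h|\leq\rho_0\ \text{ on }[a,b]\quad\text{for all }\chi\in X=\{\chi:d(\chi,0)\leq d_0\}.
\end{equation}
In particular $|h|\leq\eta$.

Let $S=\epi\ell$ and $0<\tau<\min\{\theta,d_0/2\}$. Define
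\begin{gather*}
\Lambda(\chi)=\Big(\bar y(a)+x,\ \bar y(b)+h(b),\ \bar\ell-\tau^2-\int k_0e''d\mu\Big),\\
\beta(t,\omega)=\frac{(|e-c_i|-\rho_i)^+}{2C},\qquad
J(\chi)=\dist(\Lambda(\chi),S)+\int K\big(|h-z|+\beta\big)d\mu .
\end{gather*}
If $\chi\in X$ and $z=h$ a.e., then $\Lambda(\chi)\notin S$. Otherwise $\bar y+h$ would be an allowed competitor with $\mathcal L(\bar y+h)\leq\mathcal L(\bar y)-\tau^2$.

If $\omega$ is changed and $x$ is kept fixed, then by \eqref{dual} the increments satisfy
\begin{equation}\label{incr}
|\Delta\Lambda|+\int K|\Delta h|\,d\mu\leq\int(k+k_0+k\,TK)|\Delta e|\,d\mu=\theta\int K|\Delta e|\,d\mu.
\end{equation}
It follows that $J$ is continuous. Since $J\geq0$ and $J(0)\leq\tau^2$, Ekeland's principle gives $\hat\chi$ with $d(\hat\chi,0)\leq\tau$ that minimizes $J+\tau d(\cdot,\hat\chi)$ on $X$.

\smallskip\noindent
\emph{Step 2: the penalty is exact.} We will use the following device twice. Let $f(t,\omega)$ be measurable, and continuous in $\omega$. Suppose that a selection fails to minimize $f(t,\cdot)$ on $U(t)$ for $t$ in a set of positive measure. Then another selection lowers $f$ by a fixed positive amount on a set $A_0$ of positive measure. We may assume that $K$ and $(b-t)^{\alpha-1}$ are bounded on $A_0$. A \emph{needle variation} switches to the second selection on a set $A\subset A_0$ with $|A|>0$ small.

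By needle variations and \eqref{incr}, for a.e.\ $t$ the point $\hat\omega(t)=(i,\hat z,\hat e)$ minimizes on $U(t)$ the function
\begin{equation}\label{point1}
|\hat h(t)-z|+\beta(t,\omega)+\theta|e-\hat e|+\tau|\omega-\hat\omega(t)|.
\end{equation}
We compare it only with points having the same index $i$. For these, the last two terms add up to at most $2\theta|e-\hat e|+\theta|z-\hat z|$.

First, $|\hat e-c_i|<6\rho_i$. Indeed, $\Phi(t,0)$ meets $c_i+\rho_i\mathbb B$. So \eqref{lip} and \eqref{tube} give $e\in\Phi(t,\hat h)$ with $|e-c_i|\leq2\rho_i$. If $|\hat e-c_i|=6\rho_i$, comparison with $(i,\hat h,e)$ yields
\[
|\hat h-\hat z|+\frac{5\rho_i}{2C}\leq\frac{\rho_i}{2C}+16\theta\rho_i+\theta|\hat h-\hat z|,
\]
which is false.

Next, suppose that $\hat z\neq\hat h$. Move $\hat z$ towards $\hat h$ by a small distance $s$, to a point $z$. By \eqref{lip} there is $e\in\Phi(t,z)$ with $|e-\hat e|\leq Cs$, and $(i,z,e)\in U(t)$ by the previous paragraph. The function \eqref{point1} changes by at most $s(-1+\frac12+2\theta C+\theta)<0$, a contradiction. Hence $\hat z=\hat h$ a.e., and so $\Lambda(\hat\chi)\notin S$.

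\smallskip\noindent
\emph{Step 3: approximate multipliers.} Let $\hat s$ be a point of $S$ nearest to $\Lambda(\hat\chi)$. The unit vector $\hat\nu$ in the direction of $\Lambda(\hat\chi)-\hat s$ belongs to $N_S(\hat s)$. For $\sigma>0$ put $\psi(z)=(|z|^2+\sigma^2)^{1/2}$ and
\[
J_\sigma(\chi)=|\Lambda(\chi)-\hat s|+\int K\big(\psi(h-z)+\beta\big)d\mu.
\]
Then $J_\sigma\geq J$ and $J_\sigma(\hat\chi)=J(\hat\chi)+\sigma\int K\,d\mu$. Apply Ekeland's principle to $J_\sigma+\tau d(\cdot,\hat\chi)$ and use the triangle inequality. We obtain $\chi_\tau$, within distance $\sigma\tau^{-1}\int K\,d\mu$ of $\hat\chi$, that minimizes $J_\sigma+2\tau d(\cdot,\chi_\tau)$ on $X$. Choose $\sigma$ so small that $d(\chi_\tau,0)\leq2\tau$, that $\Lambda(\chi_\tau)\neq\hat s$, and that
\[
(\gamma_\tau,-\kappa_\tau,-\lambda_\tau):=\frac{\Lambda(\chi_\tau)-\hat s}{|\Lambda(\chi_\tau)-\hat s|}
\]
is within $\tau$ of $\hat\nu$. Define
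\[
\xi_\tau=K\nabla\psi(h_\tau-z_\tau),\qquad p_\tau=\kappa_\tau-T\xi_\tau.
\]
Then $|\xi_\tau|\leq K$. Varying $x$ gives
\begin{equation}\label{varx}
\Big|\gamma_\tau-\kappa_\tau+\int\xi_\tau\,d\mu\Big|\leq2\tau.
\end{equation}

Now perform a needle variation of $\omega_\tau$ on $A$. By \eqref{small} and \eqref{incr},
\[
\sup|\Delta h|=O(|A|^\alpha),\qquad|\Delta\Lambda|+\int K|\Delta h|\,d\mu=O(|A|).
\]
Linearizing in $\Lambda$ and $h$ therefore produces an error of order
\[
|\Delta\Lambda|^2+\int K|\Delta h|^2d\mu+\int_AK|\Delta h|\,d\mu=O(|A|^{1+\alpha}).
\]
By \eqref{dual}, $\int\xi_\tau\cdot\Delta h\,d\mu=\int_Ak\,T\xi_\tau\cdot\Delta e'\,d\mu$. So, up to this error, $J_\sigma$ changes by
\[
\int_A\Big(K\big[\psi(h_\tau-z)-\psi(h_\tau-z_\tau)+\Delta\beta\big]-k\,p_\tau\cdot\Delta e'+\lambda_\tau k_0\Delta e''\Big)d\mu.
\]
Consequently, for a.e.\ $t$, the point $\omega_\tau(t)$ minimizes on $U(t)$ the function
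\begin{equation}\label{point2}
K\big[\psi(h_\tau-z)+\beta(t,\omega)+2\tau|\omega-\omega_\tau|\big]-k\,p_\tau\cdot e'+\lambda_\tau k_0e''.
\end{equation}

\smallskip\noindent
\emph{Step 4: the limit $\tau\to0$.} Along a suitable sequence, $\omega_\tau\to0$ and $h_\tau\to0$ a.e., the vectors $(\gamma_\tau,-\kappa_\tau,-\lambda_\tau)$ converge to a unit vector $(\gamma,-\kappa,-\lambda)$, and Lemma \ref{closure} applies to $\xi_\tau$ with a limit $\xi$. Then $p_\tau\to p:=\kappa-T\xi$ a.e., and \eqref{adj} holds. By \eqref{varx}, $\gamma=\kappa-\int\xi\,d\mu$. Since $\hat s\to(\bar y(a),\bar y(b),\bar\ell)$, we obtain \eqref{Tr}. As $S$ is an epigraph, $\lambda\geq0$.

Fix $t$ outside a null set. Eventually $i_\tau(t)=0$, $|z_\tau(t)|<\eta$ and $|e_\tau(t)|<\rho_0(t)$. Then $\beta$ vanishes near $\omega_\tau(t)$, and $(z_\tau,e_\tau)$ locally minimizes \eqref{point2} on $G(t)$. Hence
\[
(\xi_\tau,kp_\tau,-\lambda_\tau k_0)\in N_{G(t)}(z_\tau,e_\tau)+2\tau K\mathbb B.
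\]
Every cluster point $\zeta$ of $\xi_\tau(t)$ thus satisfies $(\zeta,kp,-\lambda k_0)\in N_{G(t)}(0)$, that is, $(\zeta,p,-\lambda)\in\mathcal N(t)$. This proves \eqref{E}.

Let $i$ and $e$ be as in \eqref{Wm}. By \eqref{lip} there are $\tilde e_\tau\in\Phi(t,h_\tau(t))$ with $\tilde e_\tau\to e$. Eventually $(i,h_\tau(t),\tilde e_\tau)$ belongs to $U(t)$ and has $\beta=0$. Compare this point with $\omega_\tau(t)$ in \eqref{point2}, use $\psi\geq\psi(0)$, and pass to the limit. The result is \eqref{Wm}.

Let $0\leq K_*\in L_1(\mu)$ solve $K_*=M(k+k_0)+Mk\,TK_*$. This function does not depend on $m$. By Lemma \ref{slope}, $|\xi|\leq M(k|\kappa|+\lambda k_0)+Mk\,T|\xi|$. So Proposition \ref{major} gives
\[
|\xi|\leq(\lambda+|\kappa|)K_*.
\]
If $\lambda$ and $\kappa$ both vanished, so would $\xi$ and $\gamma$, which is impossible. We may therefore rescale the multipliers so that $\lambda+|\kappa|=1$ and $|\xi|\leq K_*$.

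\smallskip\noindent
\emph{Step 5: the limit $m\to\infty$.} Denote these multipliers by $\lambda_m,\kappa_m,\xi_m,p_m$. Pass to a subsequence along which $(\lambda_m,\kappa_m)\to(\lambda,\kappa)$ and Lemma \ref{closure} applies with a limit $\xi$. Then $p_m\to p=\kappa-T\xi$ a.e. Condition \eqref{Tr} persists, and \eqref{Wm} now holds for every $i$, which gives \eqref{W}.

By Carath\'eodory's theorem, $\xi_m(t)$ is a convex combination of $n+1$ vectors $\zeta$ with $(\zeta,p_m(t),-\lambda_m)\in\mathcal N(t)$. These vectors stay bounded by Lemma \ref{slope}, and $\mathcal N(t)$ is closed. So all cluster points of $\xi_m(t)$ lie in the convex set in \eqref{E}, and hence so does $\xi(t)$.
\end{proof}

Ferreira's theorem is the last assertion of the following special case.

\begin{corollary}\label{cor}
Let $L$ be finite, continuous, and Lipschitz in $x$ uniformly on bounded sets. Let $\bar y$ solve \eqref{P0} in $\mathcal F$. Then \eqref{adj} and \eqref{E} hold with $\lambda=1$, some $\kappa$, a bounded $\xi$ and a continuous $p$, and
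\[
L(t,\bar y(t),v)\geq\bar L(t)+p(t)\cdot(v-\bar u(t))\quad\text{for all }t\in[a,b],\ v\in\mathbb R^n.
\]
If $L_x$ and $L_v$ exist and are continuous, then \eqref{EL0} holds on $[a,b]$.
\end{corollary}

\begin{proof}
A bounded $u$ is the a.e.\ limit of uniformly bounded continuous functions. After adding constants that tend to zero, these have the same $\mu$-integral as $u$. By dominated convergence, $\bar y$ is therefore minimal among all arcs with bounded derivative and the given endpoints.

Hypothesis (H) holds with $k=k_0=1$, and all points are regular, so Theorem \ref{main} applies. If $\lambda=0$, then \eqref{W} gives $p=0$, Lemma \ref{slope} gives $\xi=0$, and so $\kappa=0$. This is impossible, and we may rescale to $\lambda=1$. Now \eqref{W} with $|v-\bar u(t)|=1$ shows that $p$ is bounded. By Lemma \ref{slope} so is $\xi$, hence $p=\kappa-T\xi$ is continuous, and the inequality extends to all $t$. In the smooth case $\mathcal N(t)$ is the ray spanned by $(L_x,L_v,-1)$, so $\xi=L_x$ and $p=L_v$.
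\end{proof}

\begin{remark}
Since $D^\alpha_{b^-}=-\frac{d}{dt}I^{1-\alpha}_{b^-}$ annihilates $(b-t)^{\alpha-1}$, equation \eqref{adj} has the differential form
\[
(b-t)^{\alpha-1}\xi(t)+D^\alpha_{b^-}\big[(b-\cdot)^{\alpha-1}p\big](t)=0\quad\text{a.e.}
\]
Costs given by a fractional integral of another order $\alpha'>0$, as in \cite{BF,YYM1}, are covered by absorbing $(b-t)^{\alpha'-\alpha}\in L_1(\mu)$ into $L$. Taking $L$ to be an indicator function covers inclusions ${^c}D^\alpha_{a^+}y\in Q(t,y)$, where $Q(t,\cdot)$ is $k(t)$-Lipschitz with closed values that need not be convex or bounded.
\end{remark}

\section{Examples}\label{sect4}

We write $x^-=\max\{-x,0\}$. The first example shows that no modulus can be added to $\mathcal K_\alpha$.

\begin{example}\label{ex1}
\emph{For every modulus $k\notin\mathcal K_\alpha$ there is a scalar convex problem with a global minimizer that satisfies {\rm(H)} but not the conclusion of Theorem \ref{main}.}

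By Proposition \ref{major} there are $c>0$ and $1\leq g\in L_1(\mu)$ for which \eqref{K} has no nonnegative solution in $L_1(\mu)$. For $j\geq1$ let $\delta(j)=1/E_\alpha(cj(b-a)^\alpha)$, where $E_\alpha(s)=\sum_{i\geq0}s^i/\Gamma(i\alpha+1)$. Consider
\[
\int gy\,d\mu\to\min,\qquad u(t)\geq\max\{ck(t)y(t),-\delta(k(t))\},\qquad y(a)=0,
\]
with $y(b)$ free. Thus $L=g(t)x$ where the constraint holds, and $L=+\infty$ elsewhere. Hypothesis (H) holds at $\bar y=0$ with $k_0=g$ and $M=\max\{1,c\}$.

Every admissible $y$ satisfies $y^-\leq I(\min\{cky^-,\delta(k)\})$. Hence $y^-$ is bounded. Treating the sets $\{k\leq j\}$ and $\{k>j\}$ separately, we get $y^-\leq I(cjy^-+\delta(j))$. Iteration gives
\[
y^-\leq\frac{\delta(j)}{cj}E_\alpha(cj(b-a)^\alpha)=\frac1{cj}.
\]
As $j$ is arbitrary, $y\geq0$. So $\bar y=0$ is a global minimizer.

Suppose that multipliers exist. Since $y(b)$ is free, \eqref{Tr} gives $\kappa=0$, so $\lambda=1$ and $p=-T\xi$. Near the origin, $\epi L(t,\cdot,\cdot)$ is the set $\{ckx\leq v,\ gx\leq r\}$. Thus \eqref{E} says that $p\leq0$ and $\xi=g-ckp$. Then $\xi$ is a nonnegative integrable solution of \eqref{K}, a contradiction.
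\end{example}

The second example is smooth and does not depend on $t$.

\begin{example}\label{ex2}
Let $0<\alpha<1$, let $q>1/\alpha$ be an even integer, and let $N\geq q$ be an integer. Take a nondecreasing $g\in C^\infty(\mathbb R)$ with $g(v)=0$ for $v\leq0$ and $g(v)=v^N$ for $v\geq1$. With $f(s)=\log(e+e^s)$, define
\[
\Psi(x,v)=\frac{g(v)}{f(-xg(v)^q)^{1/q}},\qquad L(x,v)=v^2+v^q+\int_0^v\Psi(x,w)\,dw.
\]
We have $\max\{1,s\}\leq f(s)\leq2\max\{1,s\}$ and $0<f'<1$, so $sf'(s)\leq f(s)$. Hence $\Psi$ is nondecreasing in each variable and, with $0^{-1/q}=\infty$,
\begin{equation}\label{Psi}
\tfrac12\min\{g(v),(x^-)^{-1/q}\}\leq\Psi(x,v)\leq\min\{g(v),(x^-)^{-1/q}\}.
\end{equation}
It follows that
\[
L\in C^\infty(\mathbb R^2),\qquad L_{vv}\geq2,\qquad v^q\leq L\leq3(1+|v|^{N+1}).
\]
The derivative $L_v$ has the sign of $v$. The derivative $L_x$ is nonnegative, vanishes for $v\leq0$, and is bounded when $v$ is bounded above. From \eqref{Psi} we also get
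\begin{align}
L(x,v)&\leq v^2+v^q+v|x|^{-1/q}&&(x<0\leq v),\label{up}\\
L(x,v)&\geq\tfrac12(v-V)^+\min\{V^N,(x^-)^{-1/q}\}&&(V\geq1),\label{low}\\
L_v(x,v)&\leq(q+3)2^N(1+L(x,v)).\label{Lv}
\end{align}
For \eqref{Lv}, use $\Psi\leq2^N$ when $v\leq2$, and \eqref{low} with $V=v/2$ when $v\geq2$. For $Y>0$ we consider the problem
\begin{equation}\label{PA}
\mathcal L(y)=\int_0^1L(y,{^c}D^\alpha_{0^+}y)\,d\mu\to\min,\qquad y(0)=-Y,\quad y(1)=0.
\end{equation}
\end{example}

\begin{theorem}\label{auto}
For every $0<\alpha<1$ and every even $q>1/\alpha$, the numbers $Y$ and $N$ can be chosen so that:
\begin{itemize}
\item[(i)] problem \eqref{PA} has no solution in $\mathcal F$;
\item[(ii)] it has solutions in $\mathcal A$, and they are continuous;
\item[(iii)] each of them has a Caputo derivative that is essentially unbounded above, and none satisfies \eqref{EL0} almost everywhere.
\end{itemize}
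\end{theorem}

The idea is as follows. Because of memory, an arc that has risen to a level near $0$ needs a positive derivative to stay there, and this is expensive. It is cheaper to fall back and rise again later. Each fall increases the derivative needed afterwards, and this repeats at every scale as $t\to1$.

\begin{proof}
We use the classical overshoot density of the stable subordinator (see \cite{Bertoin}),
\[
P_h(x)=\frac{c_\alpha h^\alpha}{x(x-h)^\alpha}\,1_{\{x>h\}},\qquad c_\alpha=\frac{\sin\pi\alpha}\pi,\quad h>0.
\]
Let $s_+^{\alpha-1}$ mean $0$ for $s\leq0$. The substitution $x\mapsto1/x$ and the beta integral give
\begin{equation}\label{bal}
\int P_h\,dx=1,\qquad\int P_h(x)(\tau-x)_+^{\alpha-1}dx=\tau^{\alpha-1}1_{\{\tau>h\}}.
\end{equation}
Treating $x\leq4H$ and $x>4H$ separately, we find $C_1=C_1(\alpha)$ with
\begin{equation}\label{avg}
\frac1H\int_H^{2H}P_h(x)\,dh\leq C_1H^\alpha x^{-1-\alpha}1_{\{x>H\}}.
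\end{equation}
Fix $R\geq2$ and $A\geq1$ such that
\[
c_\alpha R^\alpha\geq2(C_1+1),\qquad\Gamma(\alpha+1)A\geq\max\{4/c_\alpha,\,2R^\alpha\},
\]
and put $Y=2\alpha A$. Below, $C$ and $C_2\geq1$ denote constants depending only on $\alpha$ and $q$. We take $\epsilon\in(0,\alpha/q^2]$ small in terms of $\alpha$ and $q$, and then $N\geq1/\epsilon$ large.

To prove (i), suppose that $y$ solves \eqref{PA} in $\mathcal F$. By Corollary \ref{cor} and its proof, $y$ is minimal among arcs with bounded derivative, and the continuous functions $p=L_v(y,u)$ and $\xi=L_x(y,u)\geq0$ satisfy $p=\kappa-T\xi$.

\smallskip\noindent
\emph{Step 1: $u\geq0$.} If $\kappa\leq0$, then $p\leq0$ and $u\leq0$, contrary to $\int u\,d\mu=Y$. So $p(1)=\kappa>0$. Suppose that $p$ has a negative minimum at $t_0$. Then $\xi=0$ on some interval $[t_0,t_0+h]$ with $t_0+h<1$. For $t\geq t_0$ put
\[
Q(t)=(\kappa-p(t_0))(1-t)_+^{\alpha-1}-\int_{t_0+h}^1(\tau-t)_+^{\alpha-1}\xi(\tau)\,d\mu(\tau).
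\]
This equals $(1-t)^{\alpha-1}(p(t)-p(t_0))$ for $t<1$, and $0$ for $t\geq1$. So $Q\geq0$, and $Q>0$ just to the left of $1$. By \eqref{bal},
\[
0=Q(t_0)=\int P_h(x)Q(t_0+x)\,dx>0,
\]
a contradiction. Hence $p\geq0$ and $u\geq0$.

\smallskip\noindent
\emph{Step 2: a bound for $p$.} The arc $-Y(1-t^\alpha)$ has constant derivative and lies below $-\alpha Y(1-t)$. Since $1/q<\alpha$, comparison with it and \eqref{up} give $\mathcal L(y)\leq C$.

The definition of $T$ gives $T\xi(t)\geq\int_t^1\xi\,d\mu$. By \eqref{dual}, $\int_t^1T\xi\,d\mu\leq\mu([t,1])\int_t^1\xi\,d\mu$. Therefore $p(t)\mu([t,1])\leq\int_t^1p\,d\mu$, and \eqref{Lv} yields
\begin{equation}\label{pb}
p(t)\leq C2^N(1-t)^{-\alpha}.
\end{equation}

\smallskip\noindent
\emph{Step 3: choice of a scale.} Reverse time by setting $z(s)=-y(1-s)$ and $w(s)=u(1-s)$ on $[0,1]$. For $s>1$ put $z=Y$ and $w=0$. Then $z(0)=0$ and
\[
z(s)=Y-\frac1{\Gamma(\alpha)}\int_s^\infty(\sigma-s)^{\alpha-1}w(\sigma)\,d\sigma.
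\]
By \eqref{bal}, for $r\geq0$ and $h>0$,
\begin{equation}\label{mean}
z(r)+\frac1{\Gamma(\alpha)}\int_0^hx^{\alpha-1}w(r+x)\,dx=\int P_h(x)z(r+x)\,dx.
\end{equation}
Define
\[
m(s)=\int_{1-s}^1u\,d\mu,\qquad W(s)=\int_s^\infty z(\sigma)\sigma^{-1-\alpha}d\sigma.
\]
The function $m$ is nondecreasing, and $W(1)=2A$. If $z\geq0$ on $[s,\infty)$, then \eqref{mean} with $r=0$ gives
\begin{equation}\label{mW}
c_\alpha s^\alpha W(s)\leq m(s)\leq C_1s^\alpha W(s),
\end{equation}
where the upper bound uses \eqref{avg}.

Since $u$ is bounded, $m(s)=O(s^\alpha)$. So the inequalities $z(s)>0$ and $W(s)>As^{-\epsilon}$, which hold at $s=1$, cannot both hold on all of $(0,1]$. Let $s_0\in(0,1)$ be the largest point of $(0,1]$ at which one of them fails. Then
\begin{equation}\label{before}
z\geq0\ \text{ on }[s_0,\infty),\qquad W(s)\geq As^{-\epsilon}\ \text{ on }[s_0,1].
\end{equation}

Suppose that $z(s_0)=0$. Take $r=s_0$ in \eqref{mean}, divide by $h^\alpha$ and let $h\to0$. This gives
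\[
w(s_0)\geq\Gamma(\alpha+1)c_\alpha W(s_0)\geq4s_0^{-\epsilon}.
\]
By \eqref{Psi} and $N\epsilon\geq1$, we get $p(1-s_0)\geq\frac12\,4^Ns_0^{-1}$. For large $N$ this contradicts \eqref{pb}. Hence $W(s_0)=As_0^{-\epsilon}$.

\smallskip\noindent
\emph{Step 4: the cost at this scale is large.} Put
\[
S=Rs_0,\qquad Z=s_0^\alpha W(s_0)=As_0^{\alpha-\epsilon}.
\]
Since $W(s_0)\geq W(1)=2A$, we have $s_0\leq2^{-1/\epsilon}\leq\epsilon$. For small $\epsilon$ we thus have $2S\leq1$ and, by \eqref{before},
\begin{equation}\label{stall}
1\geq\frac{W(s)}{W(s_0)}\geq(2R)^{-\epsilon}\geq\max\{\tfrac12,\,1-C\epsilon\}\quad\text{for }s_0\leq s\leq2S.
\end{equation}
By \eqref{mW} and the choice of $R$,
\begin{equation}\label{mass}
Z\leq m(S)-m(s_0)\leq m(S)\leq CZ.
\end{equation}

Let $r\in[s_0,S]$ and $H=\sqrt\epsilon\,r$. Average \eqref{mean} over $h\in[H,2H]$, and use $w\geq0$ and \eqref{avg}. Splitting the resulting integral at $x=r$ and applying \eqref{stall}, we obtain
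\begin{align*}
z(r)&\leq C_1H^\alpha\int_H^\infty z(r+x)x^{-1-\alpha}dx\\
&\leq CH^\alpha\Big[\epsilon^{-(1+\alpha)/2}\big(W(r)-W(2r)\big)+W(2r)\Big]\leq C_2\,\epsilon^{\alpha/2}Z.
\end{align*}

Let $V=\Gamma(\alpha+1)Z/(2S^\alpha)$, so that $V\mu([1-S,1])=Z/2$. The choice of $A$ gives $V\geq s_0^{-\epsilon}$. Since $\epsilon^{\alpha/2}Z\geq s_0^2$ and $q\geq2$, we have
\[
V^N\geq s_0^{-1}\geq(C_2\epsilon^{\alpha/2}Z)^{-1/q}.
\]
Integrating \eqref{low} over $[1-S,1-s_0]$ and using \eqref{mass}, we find
\begin{equation}\label{costly}
\int_{1-S}^1L(y,u)\,d\mu\geq\frac Z4\,(C_2\epsilon^{\alpha/2}Z)^{-1/q}.
\end{equation}

\smallskip\noindent
\emph{Step 5: a cheaper arc.} Let $h=\alpha S/2$ and $\tilde V=\Gamma(\alpha+1)m(S)h^{-\alpha}$. By \eqref{mass}, $\tilde V\leq Cs_0^{-\epsilon}$. Replace $w$ by $\tilde V$ on $(0,h)$ and by $0$ on $(h,S)$. The new arc $\tilde y$ has bounded derivative $\tilde u$, has the same endpoints as $y$, and agrees with $y$ on $[0,1-S]$.

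The function
\[
z_1(s)=Y-\frac1{\Gamma(\alpha)}\int_S^\infty(\sigma-s)^{\alpha-1}w(\sigma)\,d\sigma
\]
is concave on $[0,S]$, with $z_1(0)=m(S)$ and $z_1(S)=z(S)\geq0$. Therefore, for $0<s<h$,
\begin{align*}
-\tilde y(1-s)&=z_1(s)-m(S)(1-s/h)^\alpha\\
&\geq m(S)\big[(1-s/S)-(1-\alpha s/h)\big]=m(S)\,s/S.
\end{align*}
Using $L(x,0)=0$, \eqref{up}, \eqref{mass} and $1/q<\alpha$, we get
\[
\int_{1-S}^1L(\tilde y,\tilde u)\,d\mu\leq m(S)(\tilde V+\tilde V^{q-1})+Cm(S)^{1-1/q}\leq CZ^{1-1/q}.
\]
The last inequality holds because $\epsilon(q-1)\leq(\alpha-\epsilon)/q$. For small $\epsilon$ this bound is less than the right side of \eqref{costly}. So $\mathcal L(\tilde y)<\mathcal L(y)$, and (i) is proved.

\smallskip\noindent
\emph{Step 6: proof of {\rm(ii)} and {\rm(iii)}.} Arcs of finite cost have derivatives in $L_q(\mu)\subset L_q[0,1]$. Since $q>1/\alpha$, the operator $I$ maps $L_q[0,1]$ compactly into $C[0,1]$ (see \cite[\S3.3]{Samko}). A minimizing sequence therefore has a subsequence that converges uniformly, with derivatives converging weakly in $L_q(\mu)$. As $L$ is smooth, nonnegative and convex in $v$, the functional is lower semicontinuous for this convergence by Tonelli's classical theorem. This proves (ii).

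Let $y$ be a solution in $\mathcal A$, and suppose that $L_v(y,u)+T[L_x(y,u)]=\kappa$ a.e. Since $L_x\geq0$, we have $L_v(y,u)\leq\kappa$, so $u$ is bounded above. Then $L_x(y,u)$ is bounded, and $L_v(y,u)$ agrees a.e.\ with a continuous function. Since $L_{vv}\geq2$, so does $u$. Thus $y\in\mathcal F$, contrary to (i).

Finally, if $u$ were essentially bounded above, then (H) would hold with $k=k_0=1$, and Theorem \ref{main} would give $(\xi,p)=\lambda(L_x,L_v)$. Here $\lambda\neq0$, since otherwise $\kappa=0$ as well. So \eqref{EL0} would hold a.e., which we have just excluded.
\end{proof}

Together with Proposition \ref{Lq}, the two examples show what changes when $\alpha$ drops below $1$. Integrability of the modulus no longer ensures the Euler--Lagrange condition, and neither does independence of time. The exact substitute for integrability is the condition $k\in\mathcal K_\alpha$.

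\end{document}
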